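# Splicing Parallel Chains into a Hastings–Metropolis Proposal in High Dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A proposal density can be learned from the histogram of parallel chains, but this takes a number of chains exponential in the dimension $s$. We show that the exponential dependence can be moved from the dimension to the information shared by groups of coordinates. The target $f$ is a bounded density which can only be evaluated up to a constant. Suppose that, along a given ordering or binary tree of the coordinates, the pointwise mutual information across every cut is at most $\log M$. Suppose also that the one-dimensional full conditionals are bounded by $\kappa$, and that the law of the chains, whose density need not be known, is at least $af$. Then $O(sM/(a\varepsilon))$ chains, and a number of evaluations polynomial in $s,M,\kappa,1/a$ and $1/\varepsilon$, give a proposal within mean total variation distance $\varepsilon$ of $f$. They also give the normalizing constant with mean relative error $O(\varepsilon)$. This number of chains is optimal up to a factor logarithmic in the parameters and the evaluation budget, when $s$ exceeds that factor. No mixing is assumed, and $f$ may have exponentially many modes. Under a uniform minorization imposed on each cut separately, the resulting Hastings–Metropolis algorithm converges at rate $(3/4)^n$ with polynomial cost per step.

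*Key words:* adaptive algorithm, Hastings–Metropolis algorithm, multimodality, mutual information, normalizing constant, parallel chains

## 1. Introduction

Markov chain Monte Carlo methods simulate a density $f$ from evaluations of a multiple $F=Zf$, where $Z$ is unknown. One of the simplest is the independence version of the Hastings–Metropolis algorithm (Hastings, 1970). From the state $x$ it draws $y$ from a proposal density $q$, and moves there with probability

$$\min\left\{1,\frac{F(y)q(x)}{F(x)q(y)}\right\}.$$

If $q\geq af$, the error decays like $(1-a)^n$, both in total variation (Mengersen & Tweedie, 1996) and in the relative supremum norm (Holden, 1998). For a proposal chosen in advance, $a$ is usually exponentially small in the dimension $s$.

Chauveau & Vandekerkhove (2002) suggested learning $q$ from parallel chains. The chains locate the mass of $f$, their histogram becomes the proposal, and the acceptance step corrects the weights. For Lipschitz densities bounded away from zero on a compact set, they proved that the minorization constant eventually exceeds any fixed $a<1$. They also named the histogram as the obstacle in high dimension, where it has exponentially many classes. This leaves open when polynomially many chains can be turned into a good proposal.

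Later population methods use kernels or normalizing flows, and their fast rates concern an infinite population or an exactly trained proposal (Clarté *et al.*, 2022; Gabrié *et al.*, 2022; Lindsey *et al.*, 2022). Koehler *et al.* (2024) and Lee & Santana-Gijzen (2025) obtain polynomial bounds from samples or warm starts, when there are polynomially many modes and a local chain mixes inside each. Another line of work builds a surrogate of low rank. Its guarantees assume that the surrogate is accurate (Dolgov *et al.*, 2020), that the rank is exactly small (Beimel *et al.*, 2000), or that conditional laws of $f$ can already be simulated (Liu & Moitra, 2025).

We assume neither mixing nor low rank. In its simplest form, our hypothesis compares $f$ with products of its marginals:

$$f(x)\leq M\,f(x_1,\ldots,x_t)\,f(x_{t+1},\ldots,x_s),\qquad 1\leq t<s. \tag{1}$$

Assume also that the one-dimensional full conditionals are bounded by $\kappa$, and that the chains have a law $p\geq af$ which can be simulated but not evaluated. We prove that of order $sM/(a\varepsilon)$ chains yield a proposal with mean error $\varepsilon$, at a cost polynomial in all these parameters. Condition (1) may fail on a set of small probability, which is then added to the error. The minorization is only needed one cut at a time, so $p$ may be very far from $f$. In physical terms, (1) is an area law, and the result is a black-box sampling analogue of the theorem of Landau *et al.* (2015) on one-dimensional ground states.

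The proposal is assembled from fragments. To judge a fragment, we splice it into the position of each parallel chain and evaluate $F$. The fragment is likely to be kept if it carries an appreciable share of the mass for at least one chain. These shares can be computed without estimating $f$ or $p$.

Several ingredients are known. Merging particles along a tree is divide-and-conquer sequential Monte Carlo (Lindsten *et al.*, 2017), where the user supplies the intermediate targets. Our thinning is rejection control (Liu *et al.*, 1998) with sensitivity scores in the sense of Langberg & Schulman (2010). Meel & de Colnet (2025) use a related thinning to count the words of a given automaton. Spliced evaluations appear in tensor cross approximation (Oseledets & Tyrtyshnikov, 2010). The closest algorithm we know is that of Shestopaloff & Doucet (2019), in which replicas guide a particle filter for a state space model. The acceptance step comes from Andrieu *et al.* (2010), and its analysis by Jensen's inequality follows Andrieu *et al.* (2018). Our contribution is the black-box construction, its polynomial guarantees, and the lower bound.

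Section 2 describes the Metropolis step and section 3 the proposal. Section 4 proves geometric convergence under a uniform condition. Section 5 treats general densities under an information bound and shows that the number of chains is nearly optimal. Section 6 gives examples.

## 2. A Metropolis algorithm with a random proposal measure

Let $\Omega=\Omega_1\times\cdots\times\Omega_s$, $s\geq2$. Each $\Omega_t$ is a standard Borel space with a probability $\lambda_t$ that can be simulated, for instance $[0,1]$ or $\{0,1\}$ with the uniform law. Densities and integrals $dx$ refer to products of the $\lambda_t$. The target $f$ is a bounded density and may vanish. We write $f(A)=\int_Af$, and $\mu(h)=\int h\,d\mu$ for a measure $\mu$. Total variation distance is the supremum over sets.

A *cloud* is a finitely supported measure, possibly zero. Suppose that we can simulate a random cloud $\mu$ under a law $\mathbb P$, called a *free run*. Suppose that for each $x$ we can also simulate a law $\mathbb P^x$, called a *run through* $x$, under which $\mu(\{x\})>0$. We require that

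$$\mathbb E\int\Phi(x,\mu)\,\mu(dx)=\int\mathbb E^x[\Phi(x,\mu)]\,dx \tag{2}$$

for all measurable $\Phi\geq0$. In particular, $\mu(F)$ is an unbiased estimate of $Z$ in a free run. From a state with $f(x^{(n)})>0$, one iteration is as follows.

(1) Make a free run and set $\hat Z'=\mu(F)$. If $\hat Z'=0$, stay at $x^{(n)}$. Otherwise draw $y$ from $F(y)\mu(dy)/\hat Z'$.

(2) Make an independent run through $x^{(n)}$, and let $\hat Z$ be its value of $\mu(F)$.

(3) Move to $y$ with probability $\min\{1,\hat Z'/\hat Z\}$, and otherwise stay at $x^{(n)}$.

**Lemma 1**

*Let $W_x$ and $W'_y$ be the values of $\mu(f)$ in independent runs through $x$ and $y$. The proposed point and the accepted moves have sub-probability densities*

$$q(y)=f(y)\,\mathbb E\frac1{W'_y},\qquad k(x,y)=f(y)\,\mathbb E\frac1{\max(W_x,W'_y)}, \tag{3}$$

*both being zero where $f(y)=0$. The algorithm is reversible with respect to $f$.*

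*Proof.* Apply (2) to $\Phi(y,\mu)=\mathbb I_A(y)f(y)/\max(w,\mu(f))$, with $0/0=0$. Taking $w=0$ gives $q$. Taking $w=W_x$ and averaging gives $k$. Finally, $f(x)k(x,y)$ is symmetric. ∎

We shall use the following standard fact.

**Proposition 1**

*Let $P$ be $f$-reversible, with $P(x,A)\geq cf(A)$ for all $A$ whenever $f(x)>0$, where $0<c<1$. From any such $x$, the distance to $f$ after $n$ steps is at most $(1-c)^n$. For an initial density $p^0$ carried by $\{f>0\}$, the density $p^n$ at time $n$ satisfies*

$$\|p^n/f-1\|_{L^\infty(f)}\leq(1-c)^n\|p^0/f-1\|_{L^\infty(f)}.$$

*Proof.* Let $\Pi(x,\cdot)=f$ and write $P=c\Pi+(1-c)P_1$, where $P_1$ is an $f$-reversible Markov kernel. Then $P^n-\Pi=(1-c)^n(P_1^n-\Pi)$. This gives the first claim. By reversibility, $p^n/f-1=(1-c)^nP_1^n(p^0/f-1)$, which gives the second. ∎

## 3. The spliced cloud as the proposal

Fix a binary tree whose nodes, called *groups*, are subsets of $\{1,\ldots,s\}$. The root is the whole set, the leaves are the singletons, and every non-leaf group is the disjoint union of its two children. The $s-2$ groups which are neither leaves nor the root are *inner*. The *sequential tree* has inner groups $\{1,\ldots,t\}$, $2\leq t<s$.

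For a group $S$ with complement $\bar S$, write $x=(u,v)$ with $u=x_S$ and $v=x_{\bar S}$. Put

$$f_{\bar S}(v)=\int f(u,v)\,du,\qquad f(u|v)=f(u,v)/f_{\bar S}(v),$$

with $f(u|v)=0$ if $f_{\bar S}(v)=0$.

Let $\xi^1,\ldots,\xi^N\in\Omega$, $N\geq1$, be the positions of the parallel chains. We call them *guides*, and treat them as fixed unless stated otherwise. Given an integer $R\geq1$, a free run builds a cloud $\mu_S$ for each group, from the leaves upwards.

(i) At a leaf $\{t\}$, draw $U_{t,1},\ldots,U_{t,R}$ independently from $\lambda_t$, and give each weight $1/R$.

(ii) At a group $S$ with children $S'$ and $S''$, form all pairs:

$$\nu_S=\mu_{S'}\otimes\mu_{S''}=\sum_jw_j\delta_{u_j}.$$

Each candidate $u_j$ has a label $j\in\{1,\ldots,R\}^S$ recording the leaf points it uses. Candidates with different labels are treated separately even if they coincide.

(iii) If $S$ is inner, put $\varphi_0=1$ and $\varphi_i(u)=F(u,\xi^i_{\bar S})$ for $1\leq i\leq N$. Keep the candidates independently, with probabilities

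$$\pi_j=\min\left\{1,\ R\max_{0\leq i\leq N}\frac{w_j\varphi_i(u_j)}{\nu_S(\varphi_i)}\right\}, \tag{4}$$

ignoring indices $i$ with $\nu_S(\varphi_i)=0$. The survivors, with weights $w_j/\pi_j$, form $\mu_S$. The index $i=0$ ensures that $\pi_j>0$.

(iv) At the root, return $\mu=\nu_S$.

A run through $x$ differs in two ways. We set $U_{t,1}=x_t$ for every $t$, and we always keep the candidate labelled $(1,\ldots,1)$. Its weight is still divided by (4). In both kinds of run, the clouds of disjoint groups are independent.

**Lemma 2**

*These runs satisfy (2). In a free run, $\mathbb E\mu_S=\lambda_S:=\bigotimes_{t\in S}\lambda_t$ for every non-root group. Either kind of run uses on average at most $s(N+2)^3R^2$ evaluations of $F$.*

*Proof.* Fix a label $j\in\{1,\ldots,R\}^s$. Its final weight is zero unless all its restrictions $j_S$ survive. In that case it is $R^{-s}\prod_{S\text{ inner}}\pi_{j_S}^{-1}$.

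Given the leaf points, the probability of a sequence of thinning decisions is a product of Bernoulli factors. Multiplication by $R^s$ times the weight of $j$ removes the sequences in which some $j_S$ is dropped, and cancels the factors $\pi_{j_S}$ in the others. What remains is the law of a run in which every $j_S$ is forced to survive. Conditionally on $U_{t,j_t}=x_t$ for all $t$, this is $\mathbb P^x$, up to a relabelling which does not affect $\mu$. Summing over the $R^s$ labels gives (2).

Thinning preserves conditional means and sibling clouds are independent, so $\mathbb E\mu_S=\lambda_S$ by induction.

By (4), $\sum_j\pi_j\leq(N+1)R$. Hence each non-root cloud has mean size at most $(N+2)R$, including a forced point. By independence, each of the $s-1$ non-leaf groups has on average at most $(N+2)^2R^2$ candidates. Each candidate costs at most $N$ evaluations. ∎

The guides enter the analysis through the functions

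$$g_S(u)=\max_{1\leq i\leq N}f(u|\xi^i_{\bar S})\quad(S\text{ inner}),\qquad g_S=1\quad(S\text{ a leaf}).$$

At an inner group, put $A_i=\int f(u|\xi^i_{\bar S})\,\nu_S(du)$. If $i$ attains the maximum in $g_S(u_j)$, then

$$w_j\left(\frac1{\pi_j}-1\right)g_S(u_j)\leq\frac{A_i}R. \tag{5}$$

This is clear if $\pi_j=1$ or $g_S(u_j)=0$. Otherwise $\varphi_i$ is proportional to $f(\cdot|\xi^i_{\bar S})$, and (4) gives $\pi_j\geq Rw_jg_S(u_j)/A_i$.

## 4. Convergence of the algorithm

Fix $\kappa\geq1$. We say that $x$ is *fully covered* if, for every non-root group $S$,

$$f(x_S,v)\leq\kappa\,g_S(x_S)\,f_{\bar S}(v)\quad\text{for all }v. \tag{6}$$

Thus each fragment of $x$ is, up to a factor $\kappa$, as likely next to some guide as it is in any context. The guide may depend on the fragment.

**Proposition 2**

*If $f(x)>0$ and $x$ is fully covered, then $\mathbb EW_x\leq(1+\kappa/R)^{2s-2}$.*

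*Proof.* For a measure $m$ on the coordinates in $S$, let $\|m\|_S$ be the infimum of the constants $C$ such that

$$\int f(u,v)\,m(du)\leq Cf_{\bar S}(v)\quad\text{for all }v.$$

This functional is monotone, positively homogeneous and subadditive, and $\|\lambda_S\|_S\leq1$. At the root it equals $m(f)$. Condition (6) says that $\|\delta_{x_S}\|_S\leq\kappa g_S(x_S)$.

If $S$ has children $S'$ and $S''$, Tonelli's theorem gives

$$\iint f(u',u'',v)\,m'(du')\,m''(du'')\leq\|m'\|_{S'}\iint f(u',u'',v)\,m''(du'')\,du'\leq\|m'\|_{S'}\|m''\|_{S''}f_{\bar S}(v).$$

Therefore

$$\|m'\otimes m''\|_S\leq\|m'\|_{S'}\|m''\|_{S''}. \tag{7}$$

Let $m_S=\mathbb E^x\mu_S$. At a leaf, $m_S\leq\lambda_S+\delta_{x_S}/R$, so $\|m_S\|_S\leq1+\kappa/R$.

At an inner group, thinning preserves the mean weight of every candidate except the forced one, which we denote by $*$. Hence

$$m_S=m_{S'}\otimes m_{S''}+d_S\,\delta_{x_S},\qquad d_S=\mathbb E^x\left[w_*(1/\pi_*-1)\right].$$

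Since $f(x)>0$, (6) implies $g_S(x_S)>0$. Let $i$ attain this maximum. By (5),

$$d_S\leq\frac{\mathbb E^xA_i}{Rg_S(x_S)}\leq\frac{\|m_{S'}\otimes m_{S''}\|_S}{Rg_S(x_S)}.$$

Together with (6) and (7), this gives

$$\|m_S\|_S\leq(1+\kappa/R)\,\|m_{S'}\|_{S'}\|m_{S''}\|_{S''}.$$

Apply (7) once more at the root. Each of the $2s-2$ non-root groups has contributed one factor $1+\kappa/R$. ∎

Now let $p$ be the law of the parallel chains, and let $0<a\leq1$. Consider two conditions.

**(C1)** For every leaf $S$ and every $x$, $f(x)\leq\kappa f_{\bar S}(x_{\bar S})$.

**(C2)** For every inner group $S$ and every $u$, a point $\xi\sim p$ satisfies, with probability at least $a$,

$$f(u,v)\leq\kappa\,f(u|\xi_{\bar S})\,f_{\bar S}(v)\quad\text{for all }v.$$

The first bounds the one-dimensional full conditionals. It always holds on $\{0,1\}^s$ with $\kappa=2$. The second is a minorization for one cut at a time.

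**Theorem 1**

*Assume (C1) and (C2), and take $R=\lceil5\kappa s\rceil$. One iteration then costs on average $O(\kappa^2s^3N^3)$ evaluations of $F$.*

*(i) If $N\geq a^{-1}\log(8s)$ independent guides are drawn from $p$ at each iteration, the algorithm is $f$-reversible and converges at rate $(3/4)^n$, in both senses of proposition 1.*

*(ii) If $\Omega$ is finite and $N\geq a^{-1}\log(s|\Omega|/\delta)$ independent guides are drawn once and kept, then with probability at least $1-\delta$ it converges at rate $(2/3)^n$.*

*Proof.* Let $x$ and $y$ have positive density. If both are fully covered, proposition 2 bounds $\mathbb EW_x$ and $\mathbb EW'_y$ by $e^{2/5}<3/2$. By (3) and Jensen's inequality,

$$k(x,y)\geq\frac{f(y)}{\mathbb EW_x+\mathbb EW'_y}\geq\frac{f(y)}3. \tag{8}$$

At the leaves, (6) follows from (C1). For a given inner group and fragment, (C2) shows that it fails with probability at most $e^{-aN}$.

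In case (i), $x$ and $y$ are therefore both fully covered with probability at least $1-2se^{-aN}\geq3/4$. Averaging over the guides preserves reversibility and turns (8) into a minorization by $f/4$.

In case (ii), there are at most $s|\Omega|$ pairs $(S,u)$. Hence all points are fully covered with probability at least $1-\delta$.

Proposition 1 gives the rates, and lemma 2 gives the cost. ∎

## 5. Extension to general densities

Condition (C2) involves every context, however improbable. We now ask only about the contexts which occur under $f$. Call $x$ *covered* if, for every non-root $S$, inequality (6) holds at the single point $v=x_{\bar S}$. Let $G$ be the set of covered points.

For a free run, put $W=\mu(f)=\mu(F)/Z$. Since $\mathbb EW=1$, we may define

$$D=\tfrac12\mathbb E|W-1|=\mathbb E(1-W)_+=\mathbb E(W-1)_+.$$

Thus $2D$ is the mean relative error of the estimate of $Z$. The same quantity controls the sampler.

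**Lemma 3**

*The law of the proposed point is within total variation distance $D$ of $f$, whatever is returned when $W=0$. In stationarity, the acceptance probability is at least $1-2D$, and the law of two successive states is within $2D$ of $f\otimes f$.*

*Proof.* For any set $A$, with the integrand taken to be zero when $W=0$,

$$f(A)-q(A)=\mathbb E\left[\mu(f\mathbb I_A)(1-1/W)\right]\leq\mathbb E(W-1)_+=D.$$

Next, both $f(x)k(x,y)$ and $f(x)f(y)$ are at least

$$f(x)f(y)\,\mathbb E\frac1{\max(1,W_x)}\,\mathbb E\frac1{\max(1,W'_y)}.$$

By (2), this function has integral $(\mathbb E\min(1,W))^2=(1-D)^2\geq1-2D$. ∎

**Proposition 3**

*For any guides and any $\kappa\geq1$,*

$$D\leq f(G^c)+\frac{s\kappa N}{\sqrt R}.$$

*Proof.* Process the $2s-2$ non-root groups in a fixed order, children before parents. At each stage, form the product of the clouds of the maximal groups already processed and of the $\lambda_t$ for the coordinates not yet processed. This measure starts as $\bigotimes_t\lambda_t$ and ends as $\mu$. We follow the integral of $f\mathbb I_G$ along the way.

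Processing $S$ replaces $\nu_S\otimes\rho$ by $\mu_S\otimes\rho$, where we put $\nu_S=\lambda_S$ at a leaf. The measure $\rho$ is built from groups disjoint from $S$. It is therefore independent of $(\nu_S,\mu_S)$, and has mean $\lambda_{\bar S}$ by lemma 2. The integral changes by $\Delta_S=\mu_S(H)-\nu_S(H)$, where

$$H(u)=\int(f\mathbb I_G)(u,v)\,\rho(dv).$$

By the definition of $G$,

$$0\leq H\leq\kappa Tg_S,\qquad T=\rho(f_{\bar S}),\qquad\mathbb ET=1.$$

Given $\rho$ and the candidates at $S$, the increment $\Delta_S$ is centred. At a leaf its conditional variance is at most $\kappa^2T^2/R$, so $\mathbb E|\Delta_S|\leq\kappa/\sqrt R$.

At an inner group, let $i(j)$ attain the maximum in $g_S(u_j)$. By (5), the conditional variance is

$$\sum_jw_j^2\left(\frac1{\pi_j}-1\right)H(u_j)^2\leq\frac{\kappa^2T^2}R\sum_jA_{i(j)}\,w_j\,f(u_j|\xi^{i(j)}_{\bar S})\leq\frac{\kappa^2T^2}R\sum_{i=1}^NA_i^2.$$

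The $A_i$ are independent of $T$, and $\mathbb EA_i\leq1$. Hence

$$\mathbb E|\Delta_S|\leq\frac\kappa{\sqrt R}\,\mathbb E\Big[T\sum_iA_i\Big]\leq\frac{\kappa N}{\sqrt R}.$$

Summing over the groups gives $\mathbb E|\mu(f\mathbb I_G)-f(G)|\leq2s\kappa N/\sqrt R$. This difference is centred and $W\geq\mu(f\mathbb I_G)$, so

$$D\leq f(G^c)+\mathbb E\big(f(G)-\mu(f\mathbb I_G)\big)_+\leq f(G^c)+s\kappa N/\sqrt R.\qquad∎$$

It remains to find how many guides are needed to cover most of the mass. We replace (C1) and (C2) by two weaker conditions.

**(C3)** There are functions $e_S\geq0$ with $\int e_S\leq M$, and a set $G_0$ with $f(G_0)\geq1-\tau$, such that every $x\in G_0$ satisfies the inequalities in (C1) and

$$f(x)\leq e_S(x_S)\,f_{\bar S}(x_{\bar S})\quad\text{for every inner }S. \tag{9}$$

**(C4)** For every inner $S$, every $u$ and every $z>0$,

$$p\{\xi:\kappa f(u|\xi_{\bar S})\geq z\}\geq a\,f\{\xi:f(u|\xi_{\bar S})\geq z\}.$$

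Condition (C3) is the information bound. When $e_S$ is $M$ times the marginal density of $x_S$, (9) says that the pointwise mutual information is at most $\log M$, as in (1). When $e_S=\sup_vf(\cdot|v)$, the number $\log\int e_S$ is the maximal leakage of Issa *et al.* (2020).

Condition (C4) holds whenever $p\geq af$. It asks much less than this, since it only tests what $\xi_{\bar S}$ says about $x_S$. For a Markov target and the sequential tree, it suffices that each one-dimensional marginal of $p$ be at least $a$ times that of $f$.

Conditions (C1) and (C2) imply (C4). They also imply (C3) with $\tau=0$ and $M=\kappa/a$, on taking $e_S(u)=(\kappa/a)\int f(u|\xi_{\bar S})\,p(d\xi)$.

**Theorem 2**

*Assume (C3) and (C4), and draw $N$ independent guides from $p$. Then, averaging over the guides,*

$$\mathbb ED\leq\tau+\frac{sM}{aN}+\frac{s\kappa N}{\sqrt R}. \tag{10}$$

*In particular, take $N=\lceil sM/(a\varepsilon)\rceil$ and $R=\lceil(s\kappa N/\varepsilon)^2\rceil$. The law of the proposal given the guides is then within mean total variation distance $\tau+2\varepsilon$ of $f$. The unbiased estimate $\mu(F)$ of $Z$ has mean relative error at most $2\tau+4\varepsilon$. The mean cost of a run is polynomial in $s,M,\kappa,1/a$ and $1/\varepsilon$.*

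*Proof.* Fix an inner group $S$ and put

$$r(u,v)=f\{\xi:f(u|\xi_{\bar S})\geq f(u|v)\}.$$

Let $x=(u,v)\in G_0$ with $f(x)>0$. By (9), $f_{\bar S}(v)>0$, so $f(u|v)>0$. The covering inequality fails at $S$ exactly when $\kappa f(u|\xi^i_{\bar S})<f(u|v)$ for all $i$. By (C4), this has probability at most $(1-ar(u,v))^N$.

By (9), the expected mass of the points of $G_0$ which fail at $S$ is therefore at most

$$\int e_S(u)\left[\int(1-ar(u,v))^Nf_{\bar S}(v)\,dv\right]du.$$

For fixed $u$ and $V\sim f_{\bar S}$, the variable $r(u,V)$ is the upper tail probability of $f(u|V)$ evaluated at its own value. It is thus stochastically at least as large as a uniform variable on $[0,1]$. The bracket is consequently at most

$$\int_0^1(1-ar)^N\,dr\leq\frac1{aN}.$$

No point of $G_0$ fails at a leaf. Summing over the inner groups gives $\mathbb Ef(G^c)\leq\tau+sM/(aN)$, and proposition 3 gives (10). The other claims follow from lemmas 2 and 3. ∎

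The last term of (10) can be reduced by further evaluations. The middle term cannot, beyond a logarithmic factor, by any method.

**Theorem 3**

*Let $\Omega=\{0,1\}^s$, with the sequential tree. Let $M\geq2$, $N\geq1$ and $Q\geq0$ be integers, let $0<a\leq1$, and suppose that*

$$\ell:=\lceil\log_2(16(Q+1)MNs)\rceil\leq s.$$

*Consider any randomized procedure which receives $N$ independent guides from $p$, makes at most $Q$ evaluations of $f$, and returns a point. Let $q$ be the law of this point given the guides. There exist $f$ satisfying (C3) with $\tau=0$ and $\kappa=2$, and $p\geq af$, such that*

$$\mathbb E\|q-f\|_{TV}\geq\frac1{64}\min\left\{1,\frac{sM}{aN\ell}\right\}.$$

*Proof.* Put $m=\lfloor s/\ell\rfloor$, $K=M-1$ and $\theta=\min\{1/m,K/(2aN)\}$. Split the coordinates into $m$ consecutive blocks of length $\ell$, and fix any remaining coordinates at zero. For each block, choose $K$ secret words independently and uniformly in $\{0,1\}^\ell$.

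Under $f$, the blocks are independent. Each receives the label $0$ and the zero word with probability $1-\theta$. For $1\leq k\leq K$, it receives the label $k$ and its $k$th secret word with probability $\theta/K$. Let $p=af+(1-a)\delta_0$, where the second component has all labels zero.

A cut splits at most one block, and that block takes at most $M$ values. For $S=\{1,\ldots,t\}$, let $e_S(u)$ be $2^t$ times the probability of the complete blocks of $u$ if the rest of $u$ is a possible prefix, and zero otherwise. Then (9) holds everywhere and $\int e_S\leq M$.

Call a secret word *unseen* if its label occurs in its block in no guide. Let $B$ be the set of points which carry an unseen word in the corresponding block. A given word is seen with probability at most $Na\theta/K\leq1/2$. Considering the first non-zero label of a fresh draw from $f$, we obtain

$$\mathbb Ef(B)\geq\tfrac12\left(1-(1-\theta)^m\right)\geq m\theta/4.$$

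The density $f$ is a product over blocks of sums over labels. Delete the terms belonging to unseen words, and call the result $f'$. It agrees with $f$ outside $B$. Run the procedure with $f'$ in place of $f$, stopping it if it exceeds $Q$ evaluations. Given the labels of the guides and the seen words, its queries and its output are independent of the unseen words. The probability that one of these points lies in $B$ is at most

$$(Q+1)mK2^{-\ell}\leq\frac m{16Ns}\leq\frac{m\theta}8.$$

Outside this event, the run with $f$ is identical and its output is not in $B$. Hence $\mathbb E[f(B)-q(B)]\geq m\theta/8$.

Some choice of the secret words therefore has mean error at least $m\theta/8$. The result follows from $m\geq s/(2\ell)$ and $K\geq M/2$. ∎

## 6. Implementation and examples

### 6.1. Running the algorithm

The user supplies the tree, the guides, the integer $R$ and a routine for $F$. The constants $M,\kappa$ and $a$ matter only for efficiency, since lemma 1 holds for all guides. The guides may come from any exploratory chains. Adding poor guides increases $N$, but never shrinks the covered set.

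The chains may also guide one another, as in Gilks *et al.* (1994). If $N+1$ chains are updated in turn, each using the other $N$ as guides, then lemma 1 shows that $f^{\otimes(N+1)}$ is invariant. No chain has to be discarded to keep the correct stationary law. We make no claim about the rate of this variant.

### 6.2. Densities with small information

Let $\Omega$ be finite. For a function $F\geq0$, say that $F$ has *constant $M$ at $S$* if

$$F(u,v)\leq e_S(u)\int F(u',v)\,du'$$

everywhere, for some $e_S\geq0$ with $\int e_S\leq M$. This is (9) with no exceptional set.

**Proposition 4**

*(i) A non-negative product $\alpha(u)\beta(v)$ has constant $1$.*

*(ii) If $F_1,\ldots,F_K$ have constants $M_k$, their sum and their maximum have constant $\sum_kM_k$.*

*(iii) Multiplication by an arbitrary function with values in $[1,b]$ multiplies the constant by at most $b$.*

*(iv) If $F=|\psi|^2$ and the complex matrix $\psi(u,v)$ has rank at most $K$, then $F$ has constant $K$.*

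*(v) On $\{0,1\}^s$, a non-negative monotone function of a sum $\sum_th_t(x_t)$ has constant $1+s$.*

*Proof.* For (i), take $e_S=\alpha/\int\alpha$, or $e_S=0$ if $\alpha$ is null. For (ii), add the functions $e_S$ and use $F_k\leq F\leq\sum_kF_k$. For (iii), multiply $e_S$ by $b$.

For (iv), take an orthonormal basis $(\psi_k)$ of the span of the columns in $L^2(\lambda_S)$. By the Cauchy–Schwarz inequality, $e_S=\sum_k|\psi_k|^2$ is suitable.

For (v), order the values of $u$ so that $F(\cdot,v)$ is non-increasing for every $v$. The $j$th value has conditional probability at most $1/j$, and $\sum_{j\leq2^s}1/j\leq1+s$. ∎

For the sequential tree, the observations of a hidden Markov model with $K$ states thus have $M=K$, with no condition on the transition or emission matrices. By (iii), theorem 2 still applies after an arbitrary bounded perturbation, which in general destroys low rank. The uniform law on a union of $K$ half-spaces of $\{0,1\}^s$ has $M=K(1+s)$ for every tree.

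Next, let $F$ be the indicator of the binary words of length $s$ accepted by a non-deterministic automaton with $K$ states. Across each sequential cut, $F$ is a maximum of $K$ products, so $M=K$. Theorem 2 shows that these words can be approximately counted and sampled in time polynomial in $s,K,1/a$ and $1/\varepsilon$. It needs only membership tests and examples from a law at least $a$ times the uniform law on them. When the automaton is given, approximate counting is the theorem of Arenas *et al.* (2021). Here it is unknown, and learning such automata with membership queries is hard under cryptographic assumptions (Angluin & Kharitonov, 1995).

### 6.3. Exponentially many modes

Suppose that each cut is crossed by one of $K$ hidden regimes, in the sense that

$$F(u,v)\leq\sum_{k=1}^K\alpha_k(u)\beta_k(v)\leq bF(u,v),$$

where the $\alpha_k$ are densities and $\beta_k\geq0$. These functions depend on $S$ and are unknown to the algorithm. Say that $\xi$ *shows regime* $k$ if

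$$\beta_k(\xi_{\bar S})\geq r\sum_l\beta_l(\xi_{\bar S})>0,$$

where $r\in(0,1]$ is fixed. If each regime at each cut is shown with $p$-probability at least $a$, then (C2) holds with $\kappa=b^2/r$. Indeed,

$$f(u,v)\leq b\max_k\alpha_k(u)\,f_{\bar S}(v),$$

while a guide showing the maximizing regime $k$ has $f(u|\xi_{\bar S})\geq r\alpha_k(u)/b$.

With (C1), theorem 1 then applies. The chains need to visit each regime at each cut. They need not visit the exponentially many combinations of regimes.

For a continuous example, take $\Omega=[0,1]^s$, the sequential tree, and

$$F(x)=h(x)\exp\Big\{-\sum_{t<s}V_t(x_t,x_{t+1})\Big\}.$$

Here $h$ is any measurable function with values in $[1,b]$, and each $V_t$ is $L$-Lipschitz in each variable, with $L\geq1$. Double wells give exponentially many modes, separated by barriers of height of order $L$.

When $h=1$, the density $f(u|v)$ depends only on the first coordinate of $v$. It changes by a factor at most $e^2$ when that coordinate moves by at most $1/L$. Each one-dimensional full conditional has a $2L$-Lipschitz logarithm, so it is bounded by $2eL$. Restoring $h$ changes conditional densities by a factor at most $b$.

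Hence (C1) and (C2) hold with $\kappa=\max(e^2b^2,2eLb)$, provided each one-dimensional marginal of $p$ gives mass at least $a$ to every subinterval of length $1/L$. Uniform guides give $a=1/L$. Theorem 1 then yields the rate $(3/4)^n$ at a cost polynomial in $s,L$ and $b$.

## 7. Conclusion

Parallel chains can be turned into an accurate independence proposal without estimating a density. Under the information bound (C3) and the minorization (C4), of order $sM/(a\varepsilon)$ chains give error $\tau+O(\varepsilon)$ at polynomial cost. Theorem 3 shows that this number is nearly optimal. Under the uniform conditions (C1) and (C2), the algorithm has a geometric rate that does not depend on the dimension.

The results have three limits. The tree must be supplied. The cost is polynomial in $s$ only when the information across its cuts is $O(\log s)$, which excludes, for example, typical two-dimensional lattice fields. Our hypotheses are thus different from those based on mixing within modes, and do not contain them. Finally, the exponents in the number of evaluations are large, and we have not tried to optimize them.

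It would be useful to know when the tree can be learned from the chains as well, and whether local moves on the fragments can handle targets for which only the slowly mixing part of the dependence is small.
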